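# Random Weights for Fixed Margin Binary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary data matrix is commonly tested against the uniform distribution on matrices with the same row and column sums. Weighted versions of this null model allow some entries to be more likely than others. We ask whether the uniform model remains adequate when the weights are pure noise: independent, identically distributed and unobserved. For all margins, we show that such noise acts as a change of link function. For dense, heterogeneous margins this gives a dichotomy. The noisy and uniform models are mutually contiguous if the weights have a Lamperti distribution, and are exponentially singular for every other distribution. Weak noise becomes detectable in an $m\times n$ matrix exactly when its variance is of larger order than $1/(m+n)$. Finally, at low density, any noise of finite positive variance makes the C-score test report competitive exclusion with probability tending to one.

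## 1 Introduction

In 1979, Connor & Simberloff [4] proposed judging a table of species and islands against random tables with the same row and column sums. Combined with the C-score of Stone & Roberts [14], which counts checkerboard patterns, this became a standard test for competition between species. Simulations by Gotelli [7] indicated that it rarely rejects on random data.

Fout, Fosdick & Hitt [5] gave swapping algorithms for a more flexible null model, due to Harrison & Miller [8], in which every entry carries a weight. They showed that a block-structured weight matrix removes the significance of the C-score in a classic bird data set. They also drew weights independently from Exponential(1), Uniform(0,1) and Uniform(0.5,1) distributions, but used these only to compare the speed of their algorithms.

Together, these two experiments raise a question. Must the weights have any structure in order to change the outcome of the test?

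### 1.1 Review of Related Work

#### 1.1.1 Fixed Margins

Barvinok [1] showed that a uniform matrix with given margins resembles a matrix of independent entries with additive log-odds. He also estimated the normalizing constant for any fixed weights, within a factor $(mn)^{O(m+n)}$. Chatterjee, Diaconis & Sly [3] and Lyu & Mukherjee [12] proved related limit theorems. For the unweighted model with well-behaved margins, Barvinok & Hartigan [2] and Isaev & McKay [9] obtained asymptotically exact counts and concentration inequalities. Fu, Qin & Wang [6] recently proved that uniform swapping mixes rapidly for all margins. To our knowledge, the distribution obtained by averaging over random weights has not been studied.

#### 1.1.2 Random Effects

Averaging a logistic regression over a random intercept changes its link function. Wang & Louis [15] identified the *bridge distribution*, for which the link stays logistic. It is the law of the logarithm of a Lamperti variable [10], and we use their observation below. Their setting has no constraints. In ours, the normalizing constant couples all $mn$ weights, so the average does not factor over entries.

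### 1.2 Random Weights

Independent, identically distributed weights favor no species and no island, so one might expect them to average out. We show that they usually do not, and we determine the exceptions.

An error of size $(mn)^{O(m+n)}$ is too large to establish the exceptions or to locate the critical noise level. For these we use an exact identity involving spanning trees, which leaves an error of constant order. The proofs compare the model with the solution of a randomly perturbed linear program, an idea due to Papandreou & Yuille [13]. The determinant in our identity plays the role of the Jacobian weight of Lindqvist & Taraldsen [11].

We first define the model and state the results, then work through a small example and apply the results to the C-score. Proofs are in the appendices.

## 2 Binary Matrices with Random Weights

### 2.1 Probability Model

Let $\mathcal A\neq\emptyset$ be the set of $m\times n$ binary matrices with row sums $\mathbf r$ and column sums $\mathbf c$. Assume $m,n\ge2$ and put $N=m+n$. For positive weights $W$, the model of [5, 8] is
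$$\mathbb P_W(A)=\frac1{\kappa(W)}\prod_{ij}w_{ij}^{a_{ij}},\qquad A\in\mathcal A .$$
Constant weights give the uniform distribution $\mathbb U$. If the weights are drawn independently from a distribution $\mu$ on $(0,\infty)$ and only $A$ is observed, the data have distribution
$$\bar{\mathbb P}(A)=\mathbb E\,\mathbb P_W(A).$$

Let $\sigma(u)=1/(1+e^{-u})$. Define the *link* of $\mu$ and its logit by
$$g(u)=\mathbb E\,\sigma(u+\log w),\qquad h=\sigma^{-1}\circ g .$$
The link increases from 0 to 1 and satisfies $0<g'\le1/4$. It is real-analytic, because $\sigma$ is bounded and analytic on $|\operatorname{Im}u|<\pi/2$.

We view rows and columns as the $N$ vertices of a complete bipartite graph whose edges are the cells $e=(i,j)$. For $\delta\in\mathbb R^N$, let $\nabla\delta$ be the matrix with entries $\delta_i-\delta_j$, and call such matrices *additive*. The inner product $\langle\nabla\delta,X\rangle$ depends only on the margins of $X$.

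Functions act on matrices entrywise. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and
$$Q_P(A)=\prod_e p_e^{a_e}(1-p_e)^{1-a_e}.$$
The letter $K$ denotes a constant, independent of $N$, that may change from line to line. Subscripts mark dependence on an additional parameter.

### 2.2 Noise as a Change of Link

The first result needs no assumption on the margins or on $\mu$.

**Theorem 1.** Let $M(A)=\sup_\delta Q_{g(\nabla\delta)}(A)$. Then, for every $A\in\mathcal A$,
$$M(A)\le\bar{\mathbb P}(A)\le N^{7N}M(A).$$

The proof is in Appendix A. Here $M(A)$ is the maximized likelihood of a regression on row and column effects with link $g$. For a logistic link it is constant on $\mathcal A$. To describe other links, we restrict the margins.

**Definition 2.1.** Margins are *$\eta$-tame* if $\min(m,n)\ge\eta N$ and they are the margins of a real matrix with entries in $[\eta,1-\eta]$. A sequence of $\eta$-tame margins with $N\to\infty$ is *spread* if the empirical distributions of the $r_i/n$ and of the $c_j/m$ both converge to distributions with infinite support.

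For tame margins, exactly one matrix of the form $g(\nabla\delta)$ has margins $(\mathbf r,\mathbf c)$. We denote it by $P^g$. In particular, $P^\sigma$ is the maximum entropy matrix of [1].

**Theorem 2.** Given $\eta$ and $\mu$, there is a $K$ such that, for all $\eta$-tame margins, all matrices $B$ with $\|B\|=1$, and all $t\ge K\sqrt{N\log N}$,
$$\bar{\mathbb P}\big(|\langle B,A-P^g\rangle|>t\big)\le e^{-t^2/K}.$$
The same bound holds for the operator norm $\|A-P^g\|_{\rm op}$.

The proof is in Appendix B. If all row sums are equal, then $P^g$ has entries $c_j/m$ for every $g$, and similarly for columns. So noise can move the typical matrix only when both margins are heterogeneous.

### 2.3 Lamperti Weights

**Definition 2.2.** The distribution $\mu$ is *Lamperti with index $\varphi\in(0,1]$* if, up to a constant factor, $w=S/S'$, where $S,S'$ are independent positive variables with Laplace transform $e^{-t^\varphi}$.

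Index 1 means constant weights. For $\varphi<1$, the ratio $S/S'$ has density
$$\frac{\sin\pi\varphi}{\pi}\,\frac{w^{\varphi-1}}{1+2w^\varphi\cos\pi\varphi+w^{2\varphi}},$$
and its mean is infinite.

To find the link, let $E,E'$ be independent standard exponentials. Then $(E/S)^\varphi$ is again standard exponential, so
$$\mathbb E\,\frac1{1+xS/S'}=\Pr(E/S>xE'/S')=\frac1{1+x^\varphi}.$$
Hence $h(u)=\varphi u$, as in [15].

Two sequences of distributions are *mutually contiguous* if the same sequences of events have vanishing probability under both.

**Theorem 3.** Fix $\mu$ and a sequence of $\eta$-tame margins with $N\to\infty$.

(a) If $\mu$ is Lamperti with index $\varphi$, then $\bar{\mathbb P}$ and $\mathbb U$ are mutually contiguous. For every $\lambda\in(0,1)$ and every event $\mathcal E$,
$$\bar{\mathbb P}(\mathcal E)\le K_\lambda\,\mathbb U(\mathcal E)^{1-\lambda}.$$
If the random weights are multiplied entrywise by a deterministic matrix $W_0$ with $\|\log W_0\|_\infty$ bounded, the same statements hold with $\mathbb P_{W_0^\varphi}$ in place of $\mathbb U$.

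(b) If $\mu$ is not Lamperti and the margins are spread, then for large $N$ there are events $\mathcal E$ with
$$\bar{\mathbb P}(\mathcal E)\ge1-e^{-N^2/K},\qquad \mathbb U(\mathcal E)\le e^{-N^2/K}.$$

Part (b) is proved in Appendix B and part (a) in Appendix C.

Every nonconstant distribution with finite mean falls under (b), including the three used in [5]. Thus Uniform(0.5,1) noise can be detected from a single large matrix with vanishing error, while the far more variable Lamperti noise cannot. Part (a) also gives a meaning to the entrywise powers of a weight matrix studied in [5, Section 3.3]: powers between 0 and 1 describe a signal attenuated by Lamperti noise.

### 2.4 Weak Noise

We next let the noise shrink as the matrix grows.

**Theorem 4.** Let $w=e^{\varepsilon\zeta}$, where $\zeta$ is a fixed bounded variable with mean 0 and variance 1, and $\varepsilon=\varepsilon_N\to0$. Along a spread sequence of margins:

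(a) If $\varepsilon^2N$ is bounded, then $\bar{\mathbb P}$ and $\mathbb U$ are mutually contiguous.

(b) If $\varepsilon^2N\to\infty$, then their total variation distance tends to 1.

The proof is in Appendix D.

## 3 Small Example

Fix the margins, let $\bar A$ be the mean matrix under $\mathbb U$, and take $w=e^{\varepsilon\zeta}$ as in Theorem 4. Write $\zeta$ also for the matrix of independent copies. Then
$$\frac{\mathbb P_W(A)}{\mathbb U(A)}=\frac{e^{\varepsilon\langle\zeta,A-\bar A\rangle}}{\mathbb E_{A'\sim\mathbb U}\,e^{\varepsilon\langle\zeta,A'-\bar A\rangle}} .$$
Expanding to second order, and using that $\|A\|^2$ is constant on $\mathcal A$, gives
$$\bar{\mathbb P}(A)=\mathbb U(A)\big(1-\varepsilon^2\langle A-\bar A,\bar A\rangle+O(\varepsilon^3)\big).$$
Noise therefore penalizes matrices whose 1's sit where the margins already make them likely.

For $\mathbf r=\mathbf c=(2,1,1)$ there are five matrices. Their mean, and the only one with $a_{11}=0$, are
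$$\bar A=\frac15\begin{pmatrix}4&3&3\\3&1&1\\3&1&1\end{pmatrix},\qquad A_0=\begin{pmatrix}0&1&1\\1&0&0\\1&0&0\end{pmatrix}.$$
To second order, $A_0$ has probability $\frac15(1-\frac4{25}\varepsilon^2)$ and each other matrix has probability $\frac15(1+\frac1{25}\varepsilon^2)$. The matrix $A_0$ has four checkerboards and the others have three, so here noise lowers the expected number of checkerboards. The next section shows that the opposite happens in large matrices of low density.

## 4 Example: The C-score

Let $S=AA^{\mathsf T}$, so that $S_{ik}$ counts the islands shared by species $i$ and $k$. The C-score is
$$C(A)=\frac2{m(m-1)}\sum_{i<k}(r_i-S_{ik})(r_k-S_{ik}),$$
and large values are read as competitive exclusion.

Let $\rho$ be the density of 1's, and put $\alpha_i=r_i/(\rho n)$ and $\beta_j=c_j/(\rho m)$. We measure the heterogeneity of the rows by
$$V_r=\frac1m\sum_i\alpha_i^3-\Big(\frac1m\sum_i\alpha_i^2\Big)^2 .$$
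This is the variance of $\alpha_i$ when $i$ is chosen with probability proportional to $r_i$, so it vanishes only for equal row sums. Define $V_c$ in the same way.

**Theorem 5.** Suppose $\mu$ has finite positive variance, and let $\omega=\operatorname{Var}(w)/(\mathbb Ew)^2$. For each $L>1$ there is a $\rho_0>0$ with the following property. Consider margins with $N\to\infty$ such that:

- $m/n$ and all $\alpha_i,\beta_j$ lie in $[1/L,L]$;
- $V_rV_c\ge1/L$;
- $\rho$ converges to a limit in $(0,\rho_0)$.

Then, for large $N$, with $\bar{\mathbb P}$-probability at least $1-e^{-N^2/K}$, the upper-tailed p-value of $C(A)$ under $\mathbb U$ is at most $e^{-N^2/K}$.

The proof, in Appendix E, also gives the size of the effect. The statistic $C(A)/n^2$ concentrates under both distributions, and noise raises its center by
$$\big(2\omega V_rV_c+o(1)\big)\rho^4\qquad\text{as }\rho\to0.$$
For Exponential(1), Uniform(0,1) and Uniform(0.5,1) weights, $\omega$ equals $1$, $1/3$ and $1/27$. Each therefore produces highly significant evidence of competition in a large enough matrix, although the model contains no interaction between species beyond the margins.

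## 5 Discussion

Fixing the margins removes row and column effects when they are additive on the log-odds scale. Unobserved noise changes that scale, and only Lamperti noise changes it linearly. A significant C-score in a large heterogeneous matrix may therefore reflect nothing more than unstructured variation in how well each species suits each island. A sensitivity analysis should include random weights as well as structured ones. The algorithms of [5] can do this if a new weight matrix is drawn for each independent run.

Several limits should be noted. Theorem 1 covers all margins, but the other theorems require tame margins, and we have not made their constants explicit. Contiguity guarantees that very small p-values remain rare, not that a test keeps its exact nominal level. The direction of the C-score bias is proved only at low density. Finally, all our weights are positive, so structural zeros are not covered.

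## References

[1] A. Barvinok. On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries. *Adv. Math.* 224, 2010.

[2] A. Barvinok and J. A. Hartigan. The number of graphs and a random graph with a given degree sequence. *Random Structures Algorithms* 42, 2013.

[3] S. Chatterjee, P. Diaconis and A. Sly. Random graphs with a given degree sequence. *Ann. Appl. Probab.* 21, 2011.

[4] E. F. Connor and D. Simberloff. The assembly of species communities: chance or competition? *Ecology* 60, 1979.

[5] A. Fout, B. K. Fosdick and M. P. Hitt. Non-uniform sampling of fixed margin binary matrices. arXiv:2007.15043, 2020.

[6] W. Fu, Q. Qin and G. Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.

[7] N. J. Gotelli. Null model analysis of species co-occurrence patterns. *Ecology* 81, 2000.

[8] M. T. Harrison and J. W. Miller. Importance sampling for weighted binary random matrices with specified margins. arXiv:1301.3928, 2013.

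[9] M. Isaev and B. D. McKay. Complex martingales and asymptotic enumeration. *Random Structures Algorithms* 52, 2018.

[10] J. Lamperti. An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.* 88, 1958.

[11] B. H. Lindqvist and G. Taraldsen. Monte Carlo conditioning on a sufficient statistic. *Biometrika* 92, 2005.

[12] H. Lyu and S. Mukherjee. Large random matrices with given margins. arXiv:2407.14942, 2024.

[13] G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields. *Proc. ICCV*, 2011.

[14] L. Stone and A. Roberts. The checkerboard score and species distributions. *Oecologia* 85, 1990.

[15] Z. Wang and T. A. Louis. Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika* 90, 2003.

## Appendix A: Proof of the Likelihood Bound

Here we prove Theorem 1 by comparing both sides with the solution of a random linear program.

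**The Optimal Matrix.** Let $X$ have independent entries, where $-X_e$ has a continuous distribution function $F_e$. Let $\hat A$ be the almost surely unique maximizer of $\langle X,A\rangle$ over $\mathcal A$. Say that $\delta$ *certifies* $A$ if $X_e+\nabla\delta_e\ge0$ whenever $a_e=1$, and $X_e+\nabla\delta_e\le0$ whenever $a_e=0$.

The matrices with entries in $[0,1]$ and the given margins form an integral polytope. By linear programming duality, $A$ is optimal exactly when it has a certificate.

Modulo constants, the certificates of $\hat A$ form a polyhedron containing no line. At one of its vertices, equality holds on a spanning tree. So $\hat A$ is certified by $\delta^T$ for some spanning tree $T$, where $\delta^T$ solves $X_e+\nabla\delta_e=0$ for $e\in T$. There are at most $N^{N-2}$ trees, and $\delta^T$ depends only on the entries of $X$ in $T$.

**Counting Trees.** Let $M_F(A)=\sup_\delta Q_{F(\nabla\delta)}(A)$ and $\lambda=1/(mn)$. We claim that
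$$M_F(A)\le\Pr(\hat A=A)\le\tfrac12N^{3N}M_F(A)^{1-\lambda}.\tag{1}$$
The lower bound holds because $Q_{F(\nabla\delta)}(A)$ is the probability that $\delta$ certifies $A$.

For the upper bound, let $q_e$ be the factor of cell $e$ in $Q_{F(\nabla\delta^T)}(A)$. Given the entries in $T$, the probability that $\delta^T$ certifies $A$ is
$$\prod_{e\notin T}q_e\le\Big(\prod_{e\notin T}q_e\Big)^{1-\lambda}\le M_F(A)^{1-\lambda}\prod_{e\in T}q_e^{\lambda-1}.$$
For $e\in T$, the factor $q_e$ is $F_e(-X_e)$ or its complement. These factors are independent and uniform on $(0,1)$, so the last product has mean $(mn)^{N-1}$. Summing over $T$ gives (1).

**Fixed Weights.** Let $X_e$ be $\log w_e$ plus an independent standard logistic variable. Given $W$, we have $F_e(u)=\sigma(u+\log w_e)$. Conditioning $Q_{\sigma(\log W+\nabla\delta)}$ on $\mathcal A$ gives $\mathbb P_W$ for every $\delta$. Hence $M_F(A)=z\,\mathbb P_W(A)$ for some $z\le1$ not depending on $A$.

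Sum (1) over $A$, using $\sum_A\mathbb P_W(A)^{1-\lambda}\le|\mathcal A|^\lambda\le2$. This gives $z^{1-\lambda}\ge N^{-3N}$, so $z\ge N^{-4N}$, which is a form of Barvinok's estimate [1]. Thus
$$Q_{\sigma(\log W+\nabla\delta)}(A)\le\mathbb P_W(A)\le N^{4N}\Pr(\hat A=A\mid W).$$

**Random Weights.** Averaging over $W$ and then maximizing over $\delta$ gives
$$M(A)\le\bar{\mathbb P}(A)\le N^{4N}\Pr(\hat A=A).\tag{2}$$
Unconditionally, the $X_e$ are independent with $F_e=g$, so (1) applies with $M_F=M$. Choosing $g(\nabla\delta)\equiv1/2$ shows that $M(A)\ge2^{-mn}$, and so $M(A)^{-\lambda}\le2$. Theorem 1 follows. ∎

## Appendix B: Proof of Concentration and Singularity

**Fitted Matrices.** Let the margins be $\eta$-tame, witnessed by a matrix $R$, and let $\Theta$ have bounded entries. We show that exactly one matrix $g(\Theta+\nabla\delta)$ has these margins, and that it satisfies $\|\nabla\delta\|_\infty\le K$.

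The margin equations say that $\delta$ is a critical point of
$$\sum_e\int_0^{\nabla\delta_e}\big(g(\Theta_e+u)-R_e\big)\,du .$$
This function is strictly convex modulo constants, and each term is at least $\eta|\nabla\delta_e|/2-K$. So it has a unique minimizer modulo constants. Comparison with $\delta=0$ gives $\sum_e|\nabla\delta_e|\le Kmn$.

Subtracting the coordinate of a suitable row, we may assume $\sum_j|\delta_j|\le Kn$. Then $|\delta_j|\le K$ for all but $\eta n/2$ columns. Since $\eta n\le r_i\le(1-\eta)n$, the row equations bound every $\delta_i$. The column equations then bound every $\delta_j$.

**Large Deviations.** Let $\Pi$ be the orthogonal projection onto the span of $B$ and the additive matrices, a space of dimension at most $N$. Take $X$ as in (2) and fix a tree $T$.

Given the entries in $T$, the indicators of $X_e+\nabla\delta^T_e>0$ for $e\notin T$ are independent, with means $g(\nabla\delta_e^T)$. Center them and put zeros on $T$. By Hoeffding's inequality and a $\frac12$-net of the unit sphere, the projection of this matrix has norm above $t$ with probability at most $5^Ne^{-t^2/2}$.

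For some $T$, the matrix $\hat A$ agrees with these indicators off $T$, and the cells of $T$ contribute norm at most $\sqrt N$. Take a union bound over $T$ and apply (2). For $t\ge K\sqrt{N\log N}$, with $\bar{\mathbb P}$-probability at least $1-e^{-t^2/4}$, some $\delta$ satisfies
$$\|\Pi(A-g(\nabla\delta))\|\le2t.\tag{3}$$

**Stability.** Assume (3). Write $P^g=g(\nabla\delta^g)$ and $H=g(\nabla\delta)-P^g$. Shift $\delta$ so that $\delta-\delta^g$ has median zero over the columns, and let $\psi$ be $\delta-\delta^g$ truncated to $[-1,1]$.

Since $\nabla\delta^g$ is bounded and $g'$ is bounded below on compact sets,
$$H_e\nabla\psi_e\ge(\nabla\psi_e)^2/K .$$
Since $A$ and $P^g$ have the same margins,
$$\langle H,\nabla\psi\rangle=\langle g(\nabla\delta)-A,\nabla\psi\rangle\le2t\|\nabla\psi\|.$$
Therefore $\|\nabla\psi\|\le Kt$.

The median condition gives $\sum_j(\psi_i-\psi_j)^2\ge n\psi_i^2/2$ for each row $i$. Hence $\sum_{ij}(\psi_i^2+\psi_j^2)\le K\|\nabla\psi\|^2$. Also $|H_{ij}|\le|\psi_i|+|\psi_j|$, so $\|H\|\le Kt$. With (3), this yields $|\langle B,A-P^g\rangle|\le Kt$.

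Rescaling $t$ proves the first claim of Theorem 2. For the second, take $B=xy^{\mathsf T}$, with $x,y$ in $\frac14$-nets of the unit spheres. There are at most $9^N$ such pairs. ∎

**Lemma 1.** Let $f$ be real-analytic on $\mathbb R$ and not affine. Along a spread sequence, the distance from $f(\nabla\delta^g)$ to the additive matrices is at least $N/K$ for large $N$.

*Proof.* Otherwise, pass to a subsequence on which the distance is $o(N)$. Normalize $\delta^g$ to be bounded. We may assume that the empirical distributions of its row and column coordinates converge, to $\mu_1$ and $\mu_2$.

The limiting distribution of $r_i/n$ is the image of $\mu_1$ under $x\mapsto\int g(x-y)\,d\mu_2(y)$. So $\mu_1$ has infinite support, and likewise $\mu_2$.

Mixed differences annihilate additive matrices. Taking mean squares and passing to the limit gives
$$f(x-y)-f(x'-y)=f(x-y')-f(x'-y')$$
for all $x,x'\in\operatorname{supp}\mu_1$ and $y,y'\in\operatorname{supp}\mu_2$. The left side is analytic in $y$ and constant on an infinite compact set, so it is constant on $\mathbb R$. Thus $f'$ has period $x-x'$. These periods can be nonzero and arbitrarily small, so $f'$ is constant, a contradiction. ∎

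**Singularity.** Suppose $h$ is affine with slope $\varphi$. With $p=\sigma(u+\log w)$, Jensen's inequality gives $g'=\mathbb E\,p(1-p)\le g(1-g)$, so $\varphi\in(0,1]$. Then $g$ is the link of a Lamperti distribution. The link determines the Stieltjes transform of $\mu$, so $\mu$ is Lamperti.

For any other $\mu$, Lemma 1 applies with $f=h$. So the matrix $\sigma^{-1}(P^g)$ is at distance at least $N/K$ from the additive matrix $\sigma^{-1}(P^\sigma)$. Both have bounded entries, and hence $\|P^g-P^\sigma\|\ge N/K$.

Let $B$ be the unit matrix in the direction $P^g-P^\sigma$, and let $\mathcal E$ be the event that $A$ is closer to $P^g$ than to $P^\sigma$. Applying Theorem 2 to $\mu$ and to constant weights proves Theorem 3(b). ∎

## Appendix C: Proof of Contiguity

Let the margins be $\eta$-tame, let $\varphi\in(0,1]$, and let $\|\log W_0\|_\infty\le K_0$. Put $\pi=\mathbb P_{W_0^\varphi}$, and let $P^*=\sigma(\varphi\log W_0+\nabla\delta^*)$ be the fitted matrix from Appendix B. Its entries are bounded away from 0 and 1.

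Constants in this appendix depend only on $\eta,\varphi,K_0$ and their subscripts. Call a matrix $\theta$ *$s$-small* if $\|\theta\|_\infty\le s/N$. We prove two lemmas.

**Lemma 2.** If $\theta$ is $s$-small, then $\mathbb E_\pi e^{\langle\theta,A-P^*\rangle}\le K_s$.

**Lemma 3.** Let $w_e=(W_0)_e\,\xi_e$, where the $\xi_e$ are independent with distribution $\mu$. The distribution $\mu$ may depend on $N$. Suppose that
$$|h(u)-\varphi u|+|h'(u)-\varphi|\le K_0/N\quad\text{for all }u.\tag{4}$$
Then $\bar{\mathbb P}$ and $\pi$ are mutually contiguous, and $\bar{\mathbb P}(\mathcal E)\le K_\lambda\pi(\mathcal E)^{1-\lambda}$ for all events $\mathcal E$ and all $\lambda\in(0,1)$.

For constant weights, bounds like Lemma 2 appear in [9]. Rescaling all weights does not change the model, so Theorem 3(a) is the case $h(u)=\varphi u$ of Lemma 3. The inequalities are trivial for bounded $N$, and we assume throughout that $N$ is large.

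**An Exact Identity.** Given $A\in\mathcal A$, direct cell $(i,j)$ from $i$ to $j$ if $a_{ij}=1$, and from $j$ to $i$ otherwise. The number of arcs leaving a vertex set $S$ is
$$\sum_{i\in S,\,j\notin S}a_{ij}+\sum_{j\in S,\,i\notin S}(1-a_{ij}).$$
This depends only on the margins, so we may evaluate it at the matrix witnessing tameness. At least $\min(m,n)|S||S^c|/N$ cells join $S$ to $S^c$. The digraph is therefore strongly connected, and
$$\text{at least }\eta^2N|S|/2\text{ arcs leave }S\text{ whenever }|S|\le N/2.\tag{5}$$

For arc weights $x_e\ge0$, let $D_v$ be the total weight leaving $v$. Define the Laplacian by $(\mathcal Lf)_v=\sum_{v\to v'}x_{vv'}(f_v-f_{v'})$. The directed matrix-tree theorem gives
$$\tau(x):=\det(\mathcal L+\mathbf 1\mathbf 1^{\mathsf T})=N\sum_o\sum_{T\to o}\prod_{e\in T}x_e ,$$
where the inner sum is over spanning trees directed toward the root $o$.

We claim that, for every real matrix $\Theta$ and with $P=\sigma(\Theta+\nabla\delta)$,
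$$\sum_{A\in\mathcal A}\int Q_P(A)\,\tau(|A-P|)\,d\delta=N^2.\tag{6}$$
In such integrals one coordinate of $\delta$ is set to zero. The choice of coordinate does not matter.

To prove (6), let $X$ be $\Theta$ plus independent standard logistic variables, and fix $o$. The certificate condition on an arc $v\to v'$ has the form $\delta_v\ge\delta_{v'}\pm X_e$. If $A$ is optimal, it has a smallest certificate with $\delta_o=0$, given by the longest paths to $o$. Its tight arcs contain a tree directed toward $o$. Almost surely they contain no undirected cycle, so they form exactly that tree.

Conversely, a certificate that is tight on a tree directed toward $o$ is the smallest one. So, almost surely, exactly one pair $(A,T)$ has $T$ directed toward $o$ and $\delta^T$ certifying $A$.

The change of variables from $(X_e)_{e\in T}$ to $\delta^T$ is unimodular. Hence the pair $(A,T)$ has probability
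$$\int\prod_{e\in T}p_e(1-p_e)\prod_{e\notin T}p_e^{a_e}(1-p_e)^{1-a_e}\,d\delta=\int Q_P(A)\prod_{e\in T}|a_e-p_e|\,d\delta .$$
Summing over $(A,T)$ and then over $o$ gives (6).

**Estimating the Determinant.** Put $b_e=p_e^*(1-p_e^*)$ and $d_v=\sum_{e\ni v}b_e$, so that $N/K\le d_v\le N$. For arc weights in $[0,1/\varphi]$, define
$$Y=\frac{\tau(x)}{\prod_vd_v},\qquad y_v=\frac{D_v}{d_v}-1\ \ge-1.$$
Row $v$ of $\mathcal L+\mathbf 1\mathbf 1^{\mathsf T}$ has squared length at most $D_v^2+KN\le(1+K/N)d_v^2e^{2y_v}$. By Hadamard's inequality,
$$Y\le K\exp\Big(\sum_vy_v\Big).\tag{7}$$

Now suppose every vertex has at most $\eta^2N/4$ outgoing arcs of weight below some $a>0$. We claim that
$$Y\ge\exp\Big(\sum_vy_v-K_a\sum_vy_v^2-K_a\Big).\tag{8}$$
Let $G=\operatorname{diag}(d_v)^{-1}(\mathcal L+\mathbf 1\mathbf 1^{\mathsf T})$, so that $Y=\det G$. We first show that $\|Gf\|_\infty\le1$ implies $\|f\|_\infty\le K_a$ for real $f$.

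Evaluating at a maximum and a minimum of $f$ gives $|\sum_vf_v|\le N$, and hence $\|\mathcal Lf\|_\infty\le2N$. So $z=\max f-f$ satisfies
$$\sum_{v\to v'}x_{vv'}z_{v'}\le KN(z_v+1).$$

Suppose $t\ge0$ and $S=\{z\le t\}$ has at most $N/2$ vertices. By (5), at least $\eta^2N|S|/4$ arcs of weight at least $a$ leave $S$. By the last display, at most half of that number end in $\{z>t'\}$, where $t'=K_a(t+1)$. Each vertex receives at most $|S|$ arcs from $S$, so $\{t<z\le t'\}$ has at least $\eta^2N/8$ vertices.

Starting from $t=0$, a bounded number of such steps shows that more than half of the values of $f$ lie within $K_a$ of the maximum. The same holds for the minimum. Since the mean of $f$ lies in $[-1,1]$, we get $\|f\|_\infty\le K_a$.

Every eigenvalue $\chi$ of $G$ therefore has $|\chi|\ge1/K_a$, and so
$$\log|\chi|\ge\operatorname{Re}(\chi-1)-K_a|\chi-1|^2 .$$
Now $\operatorname{tr}(G-I)\ge\sum y_v$, and Schur's inequality gives $\sum|\chi-1|^2\le\|G-I\|^2\le2\sum y_v^2+K$. Summing over the eigenvalues proves (8).

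**Integrating Over Row and Column Effects.** Let $P(\delta)=\sigma(\sigma^{-1}(P^*)+\nabla\delta)$, and define
$$\Phi(\delta)=\sum_ef_e(\nabla\delta_e),\qquad f_e(x)=\log(1-p_e^*+p_e^*e^x)-p_e^*x .$$
For $A\in\mathcal A$ we have $Q_{P(\delta)}(A)=Q_{P^*}(A)e^{-\Phi(\delta)}$. Thus
$$Q_{P(\delta)}(A)\,d\delta=Z\,\pi(A)\,\nu(d\delta),$$
where $Z$ is a constant and $\nu$ is the probability distribution with density proportional to $e^{-\Phi}$.

We have $f_e'(\nabla\delta_e)=p_e(\delta)-p_e^*$, $0\le f_e''\le1/4$, and $f_e(x)\ge\min(x^2,|x|)/K$. Consequently,
$$f_e'(x)^2+|xf_e'(x)|+|f_e'(x)-b_ex|\le Kf_e(x).\tag{9}$$

If $\Phi(\delta)\le tN$, then the average of $|\nabla\delta_e|$ over any row or column is at most $K_t$. Averaging the identity $\nabla\delta_{ij}=\nabla\delta_{il}-\nabla\delta_{kl}+\nabla\delta_{kj}$ over $k,l$ gives
$$\Phi(\delta)\le tN\ \Longrightarrow\ \|\nabla\delta\|_\infty\le K_t.\tag{10}$$

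Convexity gives $\Phi(\lambda\delta)\le\lambda\Phi(\delta)$ for $\lambda\in(0,1]$. Hence $\int e^{-\lambda\Phi}\le\lambda^{-N}\int e^{-\Phi}$, and so
$$\mathbb E_\nu\Phi\le2N,\qquad\mathbb E_\nu e^{s\Phi/N}\le K_s.\tag{11}$$

We also need, for $s$-small $\theta$,
$$\mathbb E_\nu e^{\langle\theta,P(\delta)-P^*\rangle}\le K_s.\tag{12}$$
To prove this, let $\nabla\gamma$ be the projection of $\theta$ onto the additive matrices, in the inner product weighted by $b_e$. Then $\|\nabla\gamma\|\le KN\|\theta\|_\infty$, so after a shift $\sum_j|\gamma_j|\le KN\|\theta\|_\infty$. The normal equations express $\gamma_i$ as an average of the $\gamma_j+\theta_{ij}$ with comparable weights. They likewise express $\gamma_j$ as an average of the $\gamma_i-\theta_{ij}$. Hence
$$\|\nabla\gamma\|_\infty\le K\|\theta\|_\infty.\tag{13}$$

Orthogonality and (9) now give
$$\langle\theta-\nabla\gamma,P(\delta)-P^*\rangle\le K_s\Phi(\delta)/N .$$
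Taylor's theorem gives
$$\Phi(\delta-\gamma)\le\Phi(\delta)-\langle\nabla\gamma,P(\delta)-P^*\rangle+K_s .$$
Finally, $|f_e'|\le1$ gives $\Phi(\delta)\le\Phi(\delta-\gamma)+K_sN$. Combining the three bounds,
$$\langle\theta,P(\delta)-P^*\rangle-\Phi(\delta)\le K_s-(1-K_s/N)\,\Phi(\delta-\gamma).$$
Exponentiating, integrating and using (11) proves (12).

**Proof of Lemma 2.** Give the arcs weights $|A-P(\delta)|$, and let $\mathbb E$ denote expectation under $\pi\otimes\nu$.

Adding an $s$-small $\theta$ to the log-odds multiplies $Q_{P(\delta)}(A)$ by $\exp(\langle\theta,A-P(\delta)\rangle+O(s^2))$. It multiplies each arc weight by $e^{O(s/N)}$, and hence $\tau$ by $e^{O(s)}$. The total in (6) is unchanged, so
$$\mathbb EY/K_s\le\mathbb E\big[Ye^{\langle\theta,A-P(\delta)\rangle}\big]\le K_s\,\mathbb EY.\tag{14}$$

At $\delta=0$ the $y_v$ take the values
$$y_i^0=\frac1{d_i}\sum_j(a_{ij}-p^*_{ij})(1-p^*_{ij}),\qquad y_j^0=-\frac1{d_j}\sum_i(a_{ij}-p^*_{ij})p^*_{ij}.$$
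These are bounded. Any combination $\sum t_vy_v^0$ with $|t_v|\le t$ equals $\langle\theta,A-P^*\rangle$ for a $Kt$-small $\theta$.

Put $\ell=\sum y_v^0$ and $q=\sum(y_v^0)^2$. For general $\delta$, Cauchy–Schwarz and (9) give
$$\sum_vy_v=\ell+\langle\theta_A,P(\delta)-P^*\rangle,\qquad\sum_vy_v^2\le2q+K\Phi/N,\tag{15}$$
where $(\theta_A)_{ij}=(1-a_{ij})/d_j-a_{ij}/d_i$ is $K$-small.

We now integrate out $\delta$ in (14). For an upper bound, use (7), (12) and (15). For a lower bound, restrict to the event where
$$\Phi\le8N\quad\text{and}\quad\langle\theta_A-\theta,P(\delta)-P^*\rangle\ge-K_s .$$
This event has $\nu$-probability at least $1/2$, by (11) and (12). On it, (10) allows us to apply (8) with $a$ independent of $s$. We obtain
$$K_s^{-1}\,\mathbb E_\pi e^{\langle\theta,A-P^*\rangle+\ell-K_*q}\le\mathbb EY\le K_s\,\mathbb E_\pi e^{\langle\theta,A-P^*\rangle+\ell},\tag{16}$$
where $K_*$ does not depend on $s$.

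On the right of (16), choose $\theta$ to cancel $\ell$. This gives $\mathbb EY\le K$.

On the left, fix an $s'$-small $\theta'$ and signs $\epsilon_v=\pm1$, and choose $\theta$ so that
$$\langle\theta,A-P^*\rangle=\langle\theta',A-P^*\rangle-\ell+t\sum_v\epsilon_vy_v^0 .$$
Averaging over the signs produces the factor $\prod_v\cosh(ty_v^0)$. Since the $y_v^0$ are bounded, this factor is at least $e^{K_*q}$ when $t$ is a large enough constant. Hence
$$\mathbb E_\pi e^{\langle\theta',A-P^*\rangle}\le K_{s'}\,\mathbb EY\le K_{s'},$$
which is Lemma 2. ∎

Taking $\theta'=0$ also bounds $\mathbb EY$ from below. Moreover, $1+q/2\le\prod_v\cosh y_v^0$, and this product has bounded mean by Lemma 2. We record that
$$1/K\le\mathbb EY\le K,\qquad\mathbb E_\pi q\le K.\tag{17}$$

**A Change of Measure.** To prove Lemma 3, put
$$u=\log W_0+\nabla(\delta^*+\delta)/\varphi,\qquad\tilde P=\sigma(u+\log\xi).$$
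Then $P(\delta)=\sigma(\varphi u)$, and $\tilde P$ has mean $g(u)$.

By (4), the matrix $\theta(\delta)=h(u)-\varphi u$ is $K_0$-small and satisfies $|\theta_e(\delta)-\theta_e(0)|\le K|\nabla\delta_e|/N$. Using (9),
$$R:=\frac{Q_{g(u)}(A)}{Q_{P(\delta)}(A)}=\exp\Big(\langle\theta(\delta),A-P^*\rangle-\langle\theta(0),P(\delta)-P^*\rangle+O(1+\Phi/N)\Big).$$
Integrate over $A$ using Lemma 2, and then over $\delta$ using (11), (12) and Cauchy–Schwarz. This gives $\mathbb ER^k\le K_k$ for every real $k$. For Lamperti weights, $R=1$.

Let $\mathbb Q$ be the distribution of $(W,\delta,A)$ with density $Q_{\tilde P}(A)/(Z\,\mathbb ER)$. The reference measure is the product of the law of $W$, Lebesgue measure and counting measure on $\mathcal A$. Under $\mathbb Q$:

1. Given $W$, the matrix $A$ has distribution $\mathbb P_W$.
2. The pair $(A,\delta)$ has density $R/\mathbb ER$ with respect to $\pi\otimes\nu$.
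3. Given $(A,\delta)$, the $\xi_e$ are independent.

Let $\tilde Y$ and $\tilde y_v$ correspond to the arc weights $\tilde x=|A-\tilde P|/\varphi$. Apply (6) in the variable $\delta/\varphi$. Since $\tau$ is homogeneous of degree $N-1$, the powers of $\varphi$ cancel, and
$$\sum_A\int Q_{\tilde P}(A)\,\tau(\tilde x)\,d\delta=N^2\quad\text{for every }W.$$
So reweighting $\mathbb Q$ by $\tilde Y$ restores the original law of $W$. By property 1,
$$\bar{\mathbb P}(\mathcal E)=\frac{\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal E}(A)\,\mathbb E_{\mathbb Q}[\tilde Y\mid W]\big]}{\mathbb E_{\mathbb Q}\tilde Y}.\tag{18}$$
By (6), the denominator equals $\mathbb EY/\mathbb ER$. By (17) and the moment bounds on $R$, it lies in $[1/K,K]$.

**The Upper Bound.** Given $(A,\delta)$, the weight $\tilde x_e$ has mean
$$\frac{g'(u_e)}{\varphi\,g(u_e)^{a_e}(1-g(u_e))^{1-a_e}}=\frac{h'(u_e)}{\varphi}\,|a_e-g(u_e)|=|a_e-p_e(\delta)|+O(1/N).$$
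So, conditionally, $\sum_v(\tilde y_v-y_v)$ is a sum of $mn$ independent terms of size $O(1/N)$, with total mean $O(1)$. By Hoeffding's lemma, its exponential moments of every fixed real order are bounded.

The same holds for $\sum y_v$ under $\mathbb Q$, by (12), (15), Lemma 2 and property 2. Now (7) gives $\mathbb E_{\mathbb Q}\tilde Y^k\le K_k$ for all $k\ge1$. Applying Hölder's inequality to (18), and again to property 2, yields $\bar{\mathbb P}(\mathcal E)\le K_\lambda\pi(\mathcal E)^{1-\lambda}$.

**The Converse.** Under $\mathbb Q$, the quantities $\Phi/N$, $\|\nabla\delta\|_\infty$ and $q$ are bounded in probability, by (10), (11), (17) and property 2. So is $\sum\tilde y_v$, by the preceding paragraph. Each $\tilde y_v-y_v$ has conditional second moment $O(1/N)$, so (15) shows that $\sum\tilde y_v^2$ is also bounded in probability.

The laws of $\log\xi$ are tight, by (4) and the inequality
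$$\Pr(|\log\xi|\ge t)\le2g(-t)+2(1-g(t)).$$
When $\|\nabla\delta\|_\infty$ is bounded, the conditional law of each $\xi_e$ has bounded density with respect to $\mu$. We can then choose $a>0$ so that each arc has weight below $a$ with conditional probability at most $\eta^2/8$. By Hoeffding's inequality and a union bound over vertices, the hypothesis of (8) holds with conditional probability tending to one.

It follows that $1/\tilde Y$ is bounded in probability. So is $1/\mathbb E_{\mathbb Q}[\tilde Y\mid W]$, because the conditional Markov inequality gives
$$\mathbb Q\big(\mathbb E_{\mathbb Q}[\tilde Y\mid W]\le t^2\big)\le\mathbb Q(\tilde Y\le t)+t .$$
By (18), $\bar{\mathbb P}(\mathcal E)\to0$ therefore forces $\mathbb Q(A\in\mathcal E)\to0$. The bound on $\mathbb ER^{-1}$ then forces $\pi(\mathcal E)\to0$. This completes the proof of Lemma 3. ∎

## Appendix D: Proof of the Weak Noise Threshold

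**Contiguity.** We have $|\sigma''|,|\sigma'''|\le\sigma'$ and $\sigma'(u+x)\le e^{|x|}\sigma'(u)$. Since $\mathbb E\zeta=0$, Taylor's theorem gives, uniformly in $u$,
$$g=\sigma+O(\varepsilon^2\sigma'),\qquad g'=\sigma'\,(1+O(\varepsilon^2)).$$
Hence $h(u)-u$ and $h'(u)-1$ are $O(\varepsilon^2)$. When $\varepsilon^2N$ is bounded, Lemma 3 applies with $\varphi=1$ and $W_0\equiv1$.

**Singularity.** Suppose $\varepsilon^2N\to\infty$. Put $P^*=P^\sigma$ and $b_e=p_e^*(1-p_e^*)$. Let $B$ be $P^*$ minus its $b$-weighted projection onto the additive matrices. Then $\|B\|_\infty\le K$ by (13), and $\sum b_eB_e^2\ge N^2/K$ by Lemma 1 with $f=g=\sigma$.

Let $P^W=\sigma(\sigma^{-1}(P^*)+\varepsilon\zeta+\nabla\delta)$ be the fitted matrix for the weights $W$. By Appendix B, $\|\nabla\delta\|_\infty\le K$. Lemma 2, applied to constant weights and then conditionally on $W$, gives
$$\langle B,A-P^*\rangle=O_p(N)\ \text{ under }\mathbb U,\qquad\langle B,A-P^W\rangle=O_p(N)\ \text{ under }\mathbb P_W .$$

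It remains to locate $P^W$. The matrix $H=\sigma(\sigma^{-1}(P^*)+\varepsilon\zeta)-P^*$ has independent entries of size $O(\varepsilon)$, with means $\varepsilon^2b_e(\frac12-p_e^*)+O(\varepsilon^3)$. By the orthogonality of $B$,
$$\langle B,H\rangle=-\varepsilon^2\sum_eb_eB_e^2+O_p(\varepsilon N+\varepsilon^3N^2).$$

Let $\Pi$ be the orthogonal projection onto the additive matrices. Since $P^W$ and $P^*$ have the same margins,
$$\|\nabla\delta\|^2/K\le\langle P^W-P^*-H,\nabla\delta\rangle=-\langle H,\nabla\delta\rangle .$$
So $\|\nabla\delta\|\le K\|\Pi H\|=O_p(\varepsilon\sqrt N+\varepsilon^2N)=O_p(\varepsilon^2N)$.

The entries of $P^W-P^*-H$ are $b_e\nabla\delta_e+O(\varepsilon|\nabla\delta_e|+|\nabla\delta_e|^2)$. The first term contributes nothing to the inner product with $B$, and the remainder contributes $O_p(\varepsilon^3N^2)$. Under $\bar{\mathbb P}$ we therefore have
$$\langle B,A-P^*\rangle=-(1+o_p(1))\,\varepsilon^2\sum_eb_eB_e^2 .$$
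This is of larger order than $N$, so the statistic separates $\bar{\mathbb P}$ from $\mathbb U$. ∎

## Appendix E: Proof of C-score Inflation

For small $\rho$, the matrix $(\rho\alpha_i\beta_j)$ shows that the margins are tame, with $\eta$ depending on $L$ and the limiting density.

**Reduction to Fitted Matrices.** Define
$$\Gamma(X)=(\rho mn)^2-2\,\mathbf r^{\mathsf T}X\mathbf c+\operatorname{tr}\big((XX^{\mathsf T})^2\big).$$
Expanding the C-score, and using $S_{ii}=r_i$, gives $\Gamma(A)=m(m-1)C(A)$ on $\mathcal A$. For matrices with entries in $[0,1]$, telescoping gives
$$|\Gamma(X)-\Gamma(X')|\le6N^3\|X-X'\|_{\rm op}.$$

It suffices to show that
$$\Gamma(P^g)-\Gamma(P^\sigma)=\big(2\omega V_rV_c+o(1)\big)\rho^4m^2n^2\tag{19}$$
as $\rho\to0$, uniformly over the allowed margins. Indeed, for small $\rho_0$ this difference is then positive and of order $N^4$. By Theorem 2, $\Gamma(A)$ lies above the midpoint of the two values under $\bar{\mathbb P}$, and below it under $\mathbb U$, except with probability $e^{-N^2/K}$.

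**Size of the Entries.** Scale the weights so that $\mathbb Ew=1$. Then $p_{ij}:=p^g_{ij}=G(x_iy_j)$ for some positive $x_i,y_j$, where
$$G(x)=\mathbb E\frac{wx}{1+wx}=x-(1+\omega+o(1))x^2\quad(x\to0),\qquad G(x)\le x .$$
Relabel so that $x_1$ and $y_1$ are the largest.

Since $c_1\le L\rho m$, some row $i$ has $p_{i1}\le L\rho$. All entries of that row are then at most $L\rho$. At most $n/(2L^2)$ columns have $p_{1j}>2L^3\rho$, and they contribute at most $\rho n/(2L)$ to $r_i$. Since $r_i\ge\rho n/L$, some column $j$ has both $p_{1j}\le2L^3\rho$ and $p_{ij}\ge\rho/(2L)$.

For small $\rho$, the inequality $G(x)\le2L^3\rho$ implies $x\le2G(x)$. Hence
$$x_1y_1=\frac{(x_1y_j)(x_iy_1)}{x_iy_j}\le16L^5\rho .$$

**Expansion.** All products $x_iy_j$ are thus $O(\rho)$, and the margin equations read
$$r_i=(1+O(\rho))\,x_i\sum_ly_l,\qquad c_j=(1+O(\rho))\,y_j\sum_kx_k .$$
So $x_iy_j=\rho\alpha_i\beta_j(1+s_i)(1+t_j)$ with $s_i,t_j=O(\rho)$, and
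$$p^g_{ij}=\rho\alpha_i\beta_j\big(1+s_i+t_j-(1+\omega)\rho\alpha_i\beta_j+o(\rho)\big).\tag{20}$$
The same formula holds for $P^\sigma$, with $\omega=0$ and different $s_i,t_j$. Both matrices have entries $O(\rho)$, and they differ entrywise by $O(\rho^2)$. Their trace terms in $\Gamma$ therefore differ by $O(\rho^5m^2n^2)$.

For the linear term, let $\tilde\alpha_i=\alpha_i-\frac1m\sum_k\alpha_k^2$, and define $\tilde\beta_j$ similarly. Then $\sum_i\alpha_i\tilde\alpha_i=0$ and $\sum_i\alpha_i^2\tilde\alpha_i=mV_r$, and likewise for columns. Since $P^g-P^\sigma$ has zero margins, (20) gives
$$\mathbf r^{\mathsf T}(P^g-P^\sigma)\mathbf c=\rho^2mn\sum_{ij}\tilde\alpha_i\tilde\beta_j\,(p^g_{ij}-p^\sigma_{ij})=-\big(\omega V_rV_c+o(1)\big)\rho^4m^2n^2 .$$
This proves (19), and with it Theorem 5. ∎
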